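# A short proof of global convergence for multiblock ADMM with nonlinear coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hien and Papadimitriou proved that their multiblock alternating direction method of multipliers converges to a critical point of the augmented Lagrangian, at a rate governed by a Kurdyka–Łojasiewicz (KŁ) exponent. We give a short, self-contained proof of this theorem. In place of a Lyapunov function we use the tail sum of the squared step lengths. One inequality for this sum yields convergence, finite length and the rates. The proof also needs fewer hypotheses and allows a smaller penalty parameter.

## 1. Introduction

This paper concerns the nonlinearly constrained problem

$$\min_{x,y}\ F(x)+h(y)\quad\text{s.t.}\quad \phi(x)+\mathcal By=0,\tag{1}$$

in the variables $x=(x_1,\dots,x_m)\in\mathbb R^n$ and $y\in\mathbb R^q$. Here $F(x)=f(x)+\sum_{i=1}^m g_i(x_i)$, with $f$ continuous and each $g_i$ proper and lower semicontinuous (lsc). The function $h$ is differentiable, $\phi:\mathbb R^n\to\mathbb R^s$ is continuously differentiable, and $\mathcal B$ is linear. No convexity is required. The following assumption is always in force.

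**Assumption 1.**

- (A1) $\partial F(x)=\partial_{x_1}F(x)\times\dots\times\partial_{x_m}F(x)$, where $\partial$ is the limiting subdifferential.
- (A2) $\nabla h$ has Lipschitz constant $L_h$.
- (A3) $\sigma_{\mathcal B}:=\lambda_{\min}(\mathcal B\mathcal B^*)>0$.

Lagrangian methods for the case $m=1$ were analysed in [6, 8]. Hien and Papadimitriou [12] introduced the method mADMM for general $m$. Their main result [12, Theorem 2] gives convergence of the whole sequence, with rates, under the KŁ property. Their proof builds a Lyapunov function in an enlarged space, shows that it decreases and is bounded below along the iterates, proves subsequential convergence, and estimates the subgradients of the Lyapunov function. It then refers to the techniques of [5] for finite length and of [2] for the rates.

The authors of [7] and [13] also use Lyapunov functions, for proximal and inertial ADMM respectively. The authors of [9] obtain KŁ rates for an inexact linearized ADMM with nonlinear constraints. The authors of [15] treat a different, linearly coupled class by means of a residual-augmented Lyapunov function, and assume the KŁ property only for the objective at one cluster point.

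A Lyapunov function can also be fitted to the abstract theorems of [3, 11], but this moves the work into the proofs of those theorems. There the decrease controls the step *leaving* an iterate, while the subgradient is controlled by the step *arriving* at it. This offset leads to an inequality coupling consecutive steps, and to an implicit recursion for the rates that is solved by cases. See [4, Theorems 2 and 3] for a recent account.

Our proof has neither a Lyapunov function nor an offset. Let $d_k$ be the length of the step arriving at the $k$th primal–dual iterate, and let $T_k=\sum_{j\ge k}d_j^2$. The sequence $T_k$ is monotone by definition, and its decrement is exactly $d_k^2$. We show that the KŁ inequality gives

$$d_k\,\Psi'(T_k)\ge1$$

for a concave function $\Psi$. Multiplying this inequality by $d_k$ gives finite length, and squaring it gives the rates. We need no lower-boundedness argument, no separate subsequential convergence theorem, and no uniformized KŁ inequality.

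Several ingredients are not ours. The one-step estimates for mADMM, which we reprove, are essentially those of [12]; the sharper multiplier bound that we use appears in [13]. Deducing integrability of a velocity from a bound on the tail of its square is a known device for evolution equations; see Feireisl and Simondon [10, Lemma 7.1]. Telescoping a concave function and trapping the iterates near a cluster point are classical [1, 3]. Our contribution is to apply these last two steps to $T_k$, which removes the rest of the machinery.

Section 2 fixes the definitions, Section 3 contains the method and the proof, and Section 4 concludes. The appendix, which the main proof does not use, recovers the subsequential theorem of [12].

**Notation.** We write $[m]=\{1,\dots,m\}$, $z=(x,y,\omega)$, and $\Delta w^k=w^k-w^{k-1}$ for any sequence $\{w^k\}$. The transposed Jacobian of $\phi$ is $\nabla\phi$. The point $(x_i,z_{\ne i})$ is $z$ with its $i$th block $z_i$ replaced by $x_i$.

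## 2. Preliminaries

We use only the following textbook facts. The first is the descent lemma,
$$|h(y')-h(y)-\langle\nabla h(y),y'-y\rangle|\le\tfrac{L_h}2\|y'-y\|^2.$$
The others concern a proper lsc function $\Phi$; see [16, Chapters 8 and 10].

- At a minimizer of $\Phi$ we have $0\in\partial\Phi$ (Fermat's rule).
- If $G$ is $C^1$, then $\partial(\Phi+G)=\partial\Phi+\nabla G$.
- If $w^k\to w$, $\Phi(w^k)\to\Phi(w)<\infty$ and $\operatorname{dist}(0,\partial\Phi(w^k))\to0$, then $0\in\partial\Phi(w)$ (closedness).

### 2.1. Augmented Lagrangian

For $\beta>0$, let $\mathcal L_\beta(z)=\varphi_\beta(z)+\sum_i g_i(x_i)$, where

$$\varphi_\beta(z)=f(x)+h(y)+\langle\omega,\phi(x)+\mathcal By\rangle+\tfrac\beta2\|\phi(x)+\mathcal By\|^2.\tag{2}$$

Since $\mathcal L_\beta$ is the sum of $F$ and a $C^1$ function, it is lsc and, with $r=\phi(x)+\mathcal By$,

$$\partial\mathcal L_\beta(z)=\big(\partial F(x)+\nabla\phi(x)(\omega+\beta r)\big)\times\{\nabla h(y)+\mathcal B^*(\omega+\beta r)\}\times\{r\}.\tag{3}$$

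A point $z$ is *critical* if $0\in\partial\mathcal L_\beta(z)$.

### 2.2. Block surrogate function

**Definition 1.** A *surrogate* of $\varphi_\beta$ for block $i$ is a continuous real-valued function $u_i$ such that $u_i(x_i,z)\ge\varphi_\beta(x_i,z_{\ne i})$ for all $x_i$ and $z$, with equality when $x_i=z_i$.

### 2.3. KŁ property

**Definition 2** (see [5]). A proper lsc function $\Phi$ has the *KŁ property* at $\bar w\in\operatorname{dom}\partial\Phi$ if there are $\rho,\tau>0$ and a function $\psi$ on $[0,\tau)$ such that

$$\psi'\big(\Phi(w)-\Phi(\bar w)\big)\operatorname{dist}(0,\partial\Phi(w))\ge1\tag{4}$$

whenever $\|w-\bar w\|<\rho$ and $0<\Phi(w)-\Phi(\bar w)<\tau$. Here $\psi$ is continuous and concave, $\psi(0)=0$, and $\psi$ is $C^1$ with $\psi'>0$ on $(0,\tau)$. The property holds with *exponent* $\theta\in[0,1)$ if one can take $\psi(t)=ct^{1-\theta}$ with $c>0$.

In [12] the KŁ property is imposed on

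$$\tilde{\mathcal L}_\beta(z,\tilde y)=\mathcal L_\beta(z)+\frac{12L_h^2}{\beta\sigma_{\mathcal B}}\|y-\tilde y\|^2.\tag{5}$$

The next lemma translates that hypothesis. After it, $\tilde{\mathcal L}_\beta$ plays no role in the proof.

**Lemma 1.** *Let $z^*$ be a critical point of $\mathcal L_\beta$.*

*(i) If $\tilde{\mathcal L}_\beta$ has the KŁ property at $(z^*,y^*)$, then $\mathcal L_\beta$ has it at $z^*$, with the same $\psi$.*

*(ii) Every KŁ exponent of $\mathcal L_\beta$ at $z^*$ is at least $1/2$.*

*Proof.* (i) Apply (4) at points with $\tilde y=y$. There $\tilde{\mathcal L}_\beta(z,y)=\mathcal L_\beta(z)$ and $\partial\tilde{\mathcal L}_\beta(z,y)=\partial\mathcal L_\beta(z)\times\{0\}$.

(ii) As $\mathcal B\ne0$, there are $v,w$ with $\langle w,\mathcal Bv\rangle=1+\frac{L_h}2\|v\|^2$. Put $z_t=z^*+t(0,v,w)$. By (3), we have $\phi(x^*)+\mathcal By^*=0$, $\nabla h(y^*)+\mathcal B^*\omega^*=0$ and $\operatorname{dist}(0,\partial\mathcal L_\beta(z_t))=O(t)$. The two equations and the descent lemma give $\mathcal L_\beta(z_t)-\mathcal L_\beta(z^*)\ge t^2$, and this difference tends to $0$ with $t$. So (4) yields $1=O(t^{1-2\theta})$ as $t\downarrow0$, which forces $\theta\ge1/2$. $\square$

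Results in the direction opposite to (i) are proved in [14]. An obstruction similar to (ii) was observed for difference programs in [4].

## 3. Multiblock ADMM for solving Problem (1)

We recall the method of [12], with the iteration counter shifted by one. As there, the subproblems are assumed to have solutions.

> **Algorithm 1 (mADMM).** Choose $z^0$ and surrogates $u_1,\dots,u_m$. Write
> $$z^{k,i}=(x_1^k,\dots,x_i^k,x_{i+1}^{k-1},\dots,x_m^{k-1},y^{k-1},\omega^{k-1}).$$
> For $k=1,2,\dots$, compute in turn
> $$x_i^k\in\operatorname{argmin}P_i^k,\qquad P_i^k:=u_i(\cdot,z^{k,i-1})+g_i,\qquad i=1,\dots,m,\tag{6}$$
> $$y^k=\operatorname{argmin}Q^k,\tag{7}$$
> $$\omega^k=\omega^{k-1}+\beta\big(\phi(x^k)+\mathcal By^k\big).\tag{8}$$
> Here $Q^k(y)$ is $\mathcal L_\beta(x^k,y,\omega^{k-1})$ with $h(y)$ replaced by
> $$h(y^{k-1})+\langle\nabla h(y^{k-1}),y-y^{k-1}\rangle+\tfrac{L_h}2\|y-y^{k-1}\|^2.$$

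The quadratic $Q^k$ has convexity modulus $\delta:=L_h+\beta\lambda_{\min}(\mathcal B^*\mathcal B)$, which must be positive for (7) to determine $y^k$. We impose two conditions.

**Condition 1.** There is $\eta>0$ such that, for each $i$ and $k$, one of the following holds:

- (a) $u_i(x_i^k,z^{k,i-1})\ge\varphi_\beta(z^{k,i})+\frac\eta2\|\Delta x_i^k\|^2$;
- (b) $P_i^k(x_i^{k-1})\ge P_i^k(x_i^k)-\langle\xi,\Delta x_i^k\rangle+\frac\eta2\|\Delta x_i^k\|^2$ for all $\xi\in\partial P_i^k(x_i^k)$.

**Condition 2.** $\beta\sigma_{\mathcal B}\delta>18L_h^2$.

Both follow from the hypotheses of [12, Theorem 2]. Alternatives (a) and (b) are Conditions 2 and 3 of [12], evaluated at the iterates, with $D_i$ equal to half the squared distance and $\eta=\min_i\underline\eta_i$. The penalty condition there is $\beta\sigma_{\mathcal B}\delta\ge6(5+4\tilde\delta)L_h^2$ for some $\tilde\delta>1$, so its constant exceeds $54$.

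For $k\ge1$, set

$$\mathcal L^k=\mathcal L_\beta(z^k),\qquad d_k=\|\Delta z^k\|,\qquad T_k=\sum_{j\ge k}d_j^2.$$

Each $\mathcal L^k$ is finite, because $x_i^k\in\operatorname{dom}g_i$ by (6).

### 3.1. Descent and subsequential limits

**Proposition 1.** *Under Conditions 1 and 2, there is $a>0$ such that*

$$a\sum_{j=k}^N d_j^2+\mathcal L^N\le\mathcal L^k+\tfrac\delta2d_k^2\qquad\text{for all }N\ge k\ge1.\tag{9}$$

*Proof.* Let $j\ge2$. By Definition 1 and (6),

$$\varphi_\beta(z^{j,i})+g_i(x_i^j)\le P_i^j(x_i^j)\le P_i^j(x_i^{j-1})=\varphi_\beta(z^{j,i-1})+g_i(x_i^{j-1}).$$

One of the two inequalities has slack at least $\frac\eta2\|\Delta x_i^j\|^2$: the first under (a), and the second under (b) with $\xi=0$. Next, $Q^j$ is $\delta$-strongly convex and majorizes $\mathcal L_\beta(x^j,\cdot,\omega^{j-1})$, with equality at $y^{j-1}$. Hence (7) lowers $\mathcal L_\beta$ by at least $\frac\delta2\|\Delta y^j\|^2$. Finally, (8) raises it by $\|\Delta\omega^j\|^2/\beta$. Altogether,

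$$\mathcal L^{j-1}-\mathcal L^j\ge\tfrac\eta2\|\Delta x^j\|^2+\tfrac\delta2\|\Delta y^j\|^2-\tfrac1\beta\|\Delta\omega^j\|^2.\tag{10}$$

By (8), the optimality condition for (7) reads

$$\mathcal B^*\omega^j=-\nabla h(y^{j-1})-L_h\Delta y^j\qquad(j\ge1).\tag{11}$$

Subtracting consecutive instances and using (A2) and (A3), we get for $j\ge2$

$$\sigma_{\mathcal B}\|\Delta\omega^j\|^2\le L_h^2\big(\|\Delta y^j\|+2\|\Delta y^{j-1}\|\big)^2\le L_h^2\big(3\|\Delta y^j\|^2+6\|\Delta y^{j-1}\|^2\big).\tag{12}$$

Let $X,Y,W$ be the sums of $\|\Delta x^j\|^2,\|\Delta y^j\|^2,\|\Delta\omega^j\|^2$ over $k<j\le N$, and let $\kappa=9L_h^2/\sigma_{\mathcal B}$. Summing (12) gives $W\le\kappa(Y+d_k^2)$. Condition 2 says that $\kappa/\beta<\delta/2$, so we can fix $a\in(0,\eta/2]$ with $a+\kappa(a+1/\beta)\le\delta/2$. Summing (10) now gives

$$\mathcal L^k-\mathcal L^N+\tfrac\delta2d_k^2\ \ge\ \tfrac\eta2X+\tfrac\delta2(Y+d_k^2)-\tfrac1\beta W\ \ge\ a(X+Y+d_k^2+W).\qquad\square$$

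**Proposition 2.** *Under Conditions 1 and 2, let $z^*$ be a cluster point of $\{z^k\}$ and let $\mathcal L^*=\mathcal L_\beta(z^*)$. Then $T_1$ and $\mathcal L^*$ are finite, $\mathcal L^k\to\mathcal L^*$, and*

$$aT_k+\mathcal L^*\le\mathcal L^k+\tfrac\delta2d_k^2\qquad\text{for all }k\ge1.\tag{13}$$

*Proof.* Let $z^{k_\ell}\to z^*$. Taking $N=k_\ell\to\infty$ in (9) gives (13), since $\mathcal L_\beta$ is lsc. As $\mathcal L^*>-\infty$, both $T_1$ and $\mathcal L^*$ are finite. Thus $d_k\to0$, and (13) gives $\liminf_k\mathcal L^k\ge\mathcal L^*$.

Because $d_k\to0$, we also have $z^{k_\ell,i-1}\to z^*$. The inequality $P_i^{k_\ell}(x_i^{k_\ell})\le P_i^{k_\ell}(x_i^*)$ and the continuity of $u_i$ then give $\limsup_\ell g_i(x_i^{k_\ell})\le g_i(x_i^*)$. Hence $\limsup_\ell\mathcal L^{k_\ell}\le\mathcal L^*$. By (9), $\limsup_N\mathcal L^N\le\mathcal L^{k_\ell}+\frac\delta2d_{k_\ell}^2$ for every $\ell$. Letting $\ell\to\infty$ gives $\limsup_N\mathcal L^N\le\mathcal L^*$. $\square$

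### 3.2. Subgradient bound and iteration complexity

The remaining assumption is implied by [12, Assumption 2].

**Assumption 2.**

- (i) For all $i\in[m]$, all $z$ and all $x\in\operatorname{dom}F$,
$$\partial_{x_i}\big(u_i(x_i,z)+g_i(x_i)\big)=\partial_{x_i}u_i(x_i,z)+\partial g_i(x_i),\qquad\partial_{x_i}F(x)=\partial_{x_i}f(x)+\partial g_i(x_i).$$
- (ii) There is $\bar L$ such that, for all $i$ and $k$, each $S_i\in\partial_{x_i}u_i(x_i^k,z^{k,i-1})$ lies within distance $\bar L\|\Delta x^k\|$ of some $\bar S_i\in\partial_{x_i}\varphi_\beta(x^k,y^{k-1},\omega^{k-1})$.

**Proposition 3.** *Under Assumption 2, for every bounded set $U$ there is $C>0$ such that*

$$\operatorname{dist}(0,\partial\mathcal L_\beta(z^k))\le Cd_k\qquad\text{whenever }k\ge1\text{ and }z^k\in U.\tag{14}$$

*Proof.* Fermat's rule for (6) and Assumption 2(i) give $S_i\in\partial_{x_i}u_i(x_i^k,z^{k,i-1})$ with $-S_i\in\partial g_i(x_i^k)$. Take $\bar S_i$ as in Assumption 2(ii) and put $v_i=\bar S_i-S_i$, so that $\|v_i\|\le\bar Ld_k$. By Assumption 2(i), (A1) and (8),

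$$v=(v_1,\dots,v_m)\in\partial F(x^k)+\nabla\phi(x^k)\big(\omega^k-\beta\mathcal B\Delta y^k\big).$$

By (3), (8) and (11), the set $\partial\mathcal L_\beta(z^k)$ therefore contains the vector

$$\begin{pmatrix}v+\nabla\phi(x^k)(\Delta\omega^k+\beta\mathcal B\Delta y^k)\\ \nabla h(y^k)-\nabla h(y^{k-1})-L_h\Delta y^k+\mathcal B^*\Delta\omega^k\\ \Delta\omega^k/\beta\end{pmatrix}.$$

Its norm is $O(d_k)$, since $\nabla\phi$ is bounded on bounded sets. $\square$

The complexity bound of [12] is a by-product. If $\{(x^k,y^k)\}$ is bounded, then so is $\{\omega^k\}$, by (11). Under Conditions 1 and 2 we then have $\min_{j\le k}d_j\le\sqrt{T_1/k}$ with $T_1<\infty$. So an iterate with $\operatorname{dist}(0,\partial\mathcal L_\beta(z^j))\le\varepsilon$ occurs within $O(\varepsilon^{-2})$ iterations.

### 3.3. Global convergence and rates under the KŁ property

**Theorem 1.** *Let Assumptions 1 and 2 and Conditions 1 and 2 hold. Let $z^*$ be a cluster point of $\{z^k\}$; one exists if the sequence is bounded. Suppose that $\mathcal L_\beta$ has the KŁ property at $z^*$, or that $\tilde{\mathcal L}_\beta$ has it at $(z^*,y^*)$. Then $z^*$ is a critical point of $\mathcal L_\beta$, $z^k\to z^*$, and $\sum_kd_k<\infty$.*

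*If the KŁ property holds with exponent $\theta$, then necessarily $\theta\ge1/2$, and:*

*(i) if $\theta=1/2$, then $\|z^k-z^*\|=O(\mu^k)$ for some $\mu\in(0,1)$;*

*(ii) if $\theta\in(1/2,1)$, then $\|z^k-z^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* By Proposition 2, $T_k\to0$ and $e_k:=\mathcal L^k-\mathcal L^*\to0$. So $z^*$ is critical, by (14) and closedness. By Lemma 1, $\mathcal L_\beta$ satisfies (4) at $z^*$ for some $\rho,\tau,\psi$, and any exponent is at least $1/2$. If some $T_k$ vanishes, the sequence is eventually equal to $z^*$ and we are done. Assume therefore that all $T_k>0$.

*The key inequality.* By (13), there is $\alpha\in(0,1]$ with

$$\alpha T_k\le\max\{e_k,d_k^2\}\qquad\text{for all }k\ge1.$$

Let $C$ be the constant in (14) for the ball of radius $\rho$ about $z^*$. Choose $k_0$ so that $e_k<\tau$ and $T_k<\tau$ for all $k\ge k_0$. On $[0,\tau)$ define the concave function

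$$\Psi(t)=\frac{C\psi(\alpha t)+2\sqrt{\alpha t}}{\alpha},\qquad\text{so that}\qquad\Psi'(t)=C\psi'(\alpha t)+\frac1{\sqrt{\alpha t}}.$$

For every $k\ge k_0$ with $\|z^k-z^*\|<\rho$, we have

$$d_k\,\Psi'(T_k)\ge1.\tag{15}$$

Indeed, if $\alpha T_k\le d_k^2$, the second term of $\Psi'$ suffices. Otherwise $0<\alpha T_k\le e_k$, and (4), (14) and the monotonicity of $\psi'$ give $1\le C\psi'(e_k)d_k\le C\psi'(\alpha T_k)d_k$.

Multiply (15) by $d_k$, and use $d_k^2=T_k-T_{k+1}$ and concavity. For the same $k$ this gives

$$d_k\le\Psi'(T_k)(T_k-T_{k+1})\le\Psi(T_k)-\Psi(T_{k+1}).\tag{16}$$

*Convergence.* For $k\ge k_0$ let $E_k=\|z^{k-1}-z^*\|+\Psi(T_k)$. Since $d_k\le\sqrt{T_k}\le\Psi(T_k)$, we have $\|z^k-z^*\|\le E_k$. Thus, if $E_k<\rho$, then (16) applies and

$$E_{k+1}\le\|z^{k-1}-z^*\|+d_k+\Psi(T_{k+1})\le E_k.$$

But $\liminf_kE_k=0$, because $z^*$ is a cluster point and $T_k\to0$. Hence $E_k\to0$, and so $z^k\to z^*$. In particular, (15) and (16) hold for all large $k$, and summing (16) gives

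$$\|z^k-z^*\|\le\sum_{j\ge k}d_j\le\Psi(T_k).\tag{17}$$

*Rates.* Let $\psi(t)=ct^{1-\theta}$ with $\theta\ge1/2$. Then $\Psi(t)=O(t^{1-\theta})$ and $\Psi'(t)=O(t^{-\theta})$ as $t\downarrow0$. Squaring (15), we find $b\in(0,1)$ such that

$$T_k-T_{k+1}\ge bT_k^{2\theta}\qquad\text{for all large }k.$$

If $\theta=1/2$, this gives $T_k=O((1-b)^k)$. If $\theta>1/2$, the convexity of $t\mapsto t^{1-2\theta}$ gives

$$T_{k+1}^{1-2\theta}-T_k^{1-2\theta}\ge(2\theta-1)T_k^{-2\theta}(T_k-T_{k+1})\ge(2\theta-1)b,$$

so $T_k=O(k^{-1/(2\theta-1)})$. Since $\|z^k-z^*\|=O(T_k^{1-\theta})$ by (17), both (i) and (ii) follow. $\square$

**Remark 1.** Theorem 1 contains every assertion of [12, Theorem 2].

- That theorem asserts finite termination for $\theta=0$ and a linear rate for $\theta\in(0,1/2]$. By Lemma 1, exponents below $1/2$ never occur, so both assertions are covered and only $\theta=1/2$ has content.
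- The sublinear bound is printed there as a multiple of $k^{-(1-\theta)/(\theta-1)}$, which equals $k$. We read this as a misprint for the rate of [2], which is the stronger bound proved in (ii).
- The endpoint $\theta=1$ is also listed there, although it is not an exponent in the sense of Definition 2. At this value the bound in (ii) reads $O(1)$, which follows from the convergence proved for general $\psi$.

**Remark 2.** Our hypotheses are weaker than those of [12]. One cluster point replaces boundedness, the KŁ property is needed only for $\mathcal L_\beta$ at that point, and the constant $54$ in the penalty condition becomes $18$. We do not use the lower boundedness of $F+h$ ([12, (A4)]) or the upper bound on the surrogate error ([12, Condition 1]).

## 4. Conclusion

We have reproved the global convergence theorem for mADMM, with its rates, from the tail estimate (13) and the subgradient bound (14). The augmented Lagrangian need not decrease along the iterates. Its failure to do so contributes only the term $\frac\delta2d_k^2$ in (13), which the square root in $\Psi$ absorbs.

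## Appendix. Subsequential convergence without Assumption 2

Theorem 1 of [12] states that cluster points are critical under hypotheses that differ from ours in three ways.

- Assumption 2 is dropped.
- In Condition 1, $\frac12\|\Delta x_i^k\|^2$ is replaced by numbers $D_i^k\ge0$ such that $D_i^k\to0$ implies $\Delta x_i^k\to0$.
- For each $z$, the error $u_i(x_i,z)-\varphi_\beta(x_i,z_{\ne i})$ is bounded above by a function of $x_i$ whose value and gradient vanish at $z_i$. It is therefore $o(\|x_i-z_i\|)$.

To recover this result, redefine $d_k^2=2\sum_iD_i^k+\|\Delta y^k\|^2+\|\Delta\omega^k\|^2$. The proofs of Propositions 1 and 2 apply with $2\sum_iD_i^j$ in place of $\|\Delta x^j\|^2$. So if $z^{k_\ell}\to z^*$, then $\mathcal L_\beta(z^*)$ is finite and $\Delta z^k\to0$.

We finish as in [12]. Passing to the lower limit in $P_i^{k_\ell}(x_i^{k_\ell})\le P_i^{k_\ell}(x_i)$ gives $\varphi_\beta(z^*)+g_i(x_i^*)\le u_i(x_i,z^*)+g_i(x_i)$ for every $x_i$. Hence

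$$\mathcal L_\beta(z^*)\le\mathcal L_\beta(x_i,z^*_{\ne i})+o(\|x_i-x_i^*\|),$$

and so $0\in\partial_{x_i}\mathcal L_\beta(z^*)$. Passing to the limit in (8) and (11) gives $\phi(x^*)+\mathcal By^*=0$ and $\nabla h(y^*)+\mathcal B^*\omega^*=0$. By (A1) and (3), $z^*$ is critical. $\square$
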